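# When the posterior similarity matrix determines the posterior in overlapping mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian cluster analyses are commonly reported through the posterior similarity matrix (PSM), which retains only pairwise co-clustering probabilities. We characterize when this reduction loses nothing asymptotically. The setting covers finite mixtures of regressions with Gaussian, Bernoulli and negative binomial responses, and finite Gaussian mixtures with arbitrary covariances. We compare the posterior with every other law on partitions that has the same PSM, allowing any dependence and any number of clusters. All these laws share the same limiting risk function and higher-order co-clustering probabilities if and only if no component density is bounded by a multiple of another. No separation is required. For regression mixtures distinguished by Gaussian responses, we identify the sharp rate $\exp\{-D\sqrt{2\log n}\}$ of the remaining ambiguity, where $D$ is the standardized distance between the closest components. The result extends to infinite Gaussian location mixtures under any prior, subject to a tightness condition that cannot be dropped. We also show that rotating the PSM eigenspace into the simplex attains the Bayes misclassification error. A two-component count model shows that, when the criterion fails, two laws with identical PSMs can have different optimal partitions.

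## 1 Introduction

Latent-cluster models for health and surveillance data produce a posterior distribution over partitions of patients or regions. That distribution is too large to display, so it is usually reduced to the PSM. The reduction raises three difficulties. First, real clusters overlap, and memberships remain uncertain at every sample size. Second, losses such as the misclassification rate are not functions of pairs. Third, a PSM does not state how many clusters there are or how the allocations depend on one another.

Huang and Kang [12] report a mixed-outcome, low-rank regression mixture through the leading eigenspace of its PSM. Their recovery theorem assumes that the true component beats every competitor by a fixed likelihood margin, almost surely. Their component densities are positive everywhere, so this assumption cannot hold with two or more clusters: each component would have to beat the others almost everywhere. The question behind their procedure therefore remains. How much of the posterior does the PSM retain when clusters overlap?

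The answer depends on the tails of the likelihood ratios. In the mixed-outcome model, any difference in a Gaussian response distinguishes two components. Count responses suffice when each component exceeds the other somewhere. Binary responses never suffice.

The paper makes three contributions. First, we give a necessary and sufficient condition for the PSM to determine the posterior among all laws on partitions (Theorem 5.3). Second, we find the rate at which it does so (Theorem 5.4). The rate is slower than every power of $n$, even in a regular parametric model. Third, we treat infinite mixtures (Theorem 5.5) and prove that a PSM-based clustering attains the Bayes error at any degree of overlap (Theorem 5.6).

Section 2 reviews earlier work. Sections 3 and 4 describe the models and the clustering rule, Section 5 states the theory, and Section 6 gives an explicit example. Proofs are in Appendix A.

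## 2 Related Work

Decision-theoretic clustering goes back to Binder [1], whose expected loss depends only on the PSM. Fritsch and Ickstadt [7] and Wade and Ghahramani [21] use PSM-based surrogates for other losses, while Rastelli and Friel [16] work directly with posterior draws. Gassiat, Kaddouri and Naulet [8] relate the Bayes risks of clustering and classification. These papers do not characterize the laws compatible with a given PSM.

The closest results concern uniqueness of a nonnegative factorization $\Gamma\Gamma^\top$. Breuel [2] recovers class probabilities from pairwise similarities when there are known to be two classes, and notes that averaging over a parameter obstructs the reconstruction. Huang, Sidiropoulos and Swami [11], Mao, Sarkar and Chakrabarti [14], and Nguyen, Ibrahim and Fu [15] obtain uniqueness from anchor observations or a sufficiently scattered condition. Both conditions fail for three univariate normal components with equal variances, however far apart the means are. There the membership probabilities satisfy $\gamma_2^2=c\gamma_1\gamma_3$, so their closed convex hull misses the point $(0,\frac12,\frac12)$, which both conditions require. Moreover, these results compare one factorization with another. We allow the competitor to be an arbitrary random partition.

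Several tools are classical. Our criterion is the mutual irreducibility of Scott, Blanchard and Handy [18], applied to each pair of components. Ordering components by their tails follows Teicher [19]. Our limit objects resemble Kingman's paintboxes [13], and our discrepancy is a variant of the cut metric for distributions [3]. The infinite case borrows the complex-analytic arguments behind Hardy's uncertainty principle [10] and Cramér's decomposition theorem [4].

## 3 Latent-Cluster Models and Their Similarity Matrices

### 3.1 Mixture specification

Let $W_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. Given $X_i=x$, the label $Z_i$ equals $k$ with probability $\pi_k>0$, and $Y_i$ then has density $f_k(\cdot\mid x)>0$. There are $K\le\infty$ distinct components. The true responsibilities are
$$
\gamma_k(x,y)=\frac{\pi_kf_k(y\mid x)}{\sum_l\pi_lf_l(y\mid x)}.
$$
Write $\Gamma=(\gamma_k(W_i))_{i,k}$, with columns $\Gamma_k$. We consider three families.

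**(M1) Mixed outcomes [12].** Here $K<\infty$ and $\eta_k(x)=\boldsymbol\mu_k+\boldsymbol B_k^\top x$, with $\boldsymbol B_k$ of any rank. Within component $k$, the responses are conditionally independent:

- for $j\in\mathcal J_G$, normal with mean $\eta_{kj}(x)$ and variance $\sigma_j^2$;
- for $j\in\mathcal J_B$, Bernoulli with logit $\eta_{kj}(x)$;
- for $j\in\mathcal J_{NB}$, negative binomial with mass $\binom{y+r_j-1}{y}p^y(1-p)^{r_j}$ and $\operatorname{logit}p=\eta_{kj}(x)$.

The predictor takes values in a compact convex set $\mathcal X$ with nonempty interior. Its density is bounded away from zero there.

**(M2) Finite Gaussian mixtures.** Here $K<\infty$, there are no predictors, and the $f_k$ are multivariate normal densities with arbitrary means and covariances.

**(M3) Countable mixtures with a Gaussian channel.** Here $K\le\infty$. Under component $k$, some subvector of $Y$ is $\mathcal N(\eta_k(x),\Sigma)$ with $\Sigma$ positive definite. The $\eta_k(x)$ are pairwise distinct for a set of $x$ of positive probability. The remaining responses are arbitrary.

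### 3.2 Random partitions and soft clusterings

An *allocation* $\Xi$ is a possibly random nonnegative matrix with $n$ rows, each summing to one. Its law may depend on the data, and $\mathbb E_*$ denotes expectation with the data fixed. Its similarity matrix is $S(\Xi)=\mathbb E_*\Xi\Xi^\top$.

A *random partition* is an allocation whose columns are block indicators. A *soft clustering* is an allocation that is nonrandom given the data. The posterior $\Pi$ defines a random partition, whose similarity matrix is the PSM
$$
S_{ii'}=\Pi(Z_i=Z_{i'}\mid\text{data}).
$$
A sequence of random partitions is *dust-free* if
$$
\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb E(\text{fraction of units outside the }m\text{ largest blocks})=0.
$$

## 4 PSM Clustering by Eigenspace Rotation

The following rule keeps the eigenspace step of [12] and replaces mean shift by a rotation. It takes any fixed upper bound $\bar K\ge K$.

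**Algorithm 1.**

1. Form $V\in\mathbb R^{n\times\bar K}$ from the leading eigenvectors of $S$, each multiplied by the square root of its eigenvalue.
2. For each $O$ in a $(1/\log n)$-net of the $\bar K\times\bar K$ orthogonal matrices, project the rows of $VO$ onto the probability simplex.
3. Let $\widehat\Gamma$ be the projected matrix with the smallest Frobenius projection error.
4. Assign each unit to a largest entry in its row of $\widehat\Gamma$.

For fixed $\bar K$ this takes polynomial time. If no bound is available, one may instead minimize $\|S-\Xi\Xi^\top\|_F$ over soft clusterings with $n$ columns. We make no computational claim for this least-squares version. Rotation and simplex factorization have been used before [11, 17]; the guarantee under overlap is what is new.

## 5 Theoretical Properties

### 5.1 Targets and metrics

The misclassification distance $d(\mathcal C,\rho)$ between two partitions is one minus the largest fraction of units covered by the intersections of one-to-one matched blocks. A law $Q$ on partitions has risk function $\mathcal R_Q(\mathcal C)=\mathbb E_{\rho\sim Q}\,d(\mathcal C,\rho)$. The *ambiguity* left by the PSM is
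$$
\mathcal A_n=\sup_{Q:\,S(Q)=S}\ \max_{\mathcal C}\,|\mathcal R_Q(\mathcal C)-\mathcal R_\Pi(\mathcal C)|.
$$

Our upper bounds use a stronger discrepancy. For finite $L\le K$, put
$$
\delta_L(\Xi)=\inf\ \sup_{g\in[-1,1]^n}\ \sum_{k\le L}\mathbb E_*\bigl|n^{-1}g^\top(\xi_k-\Gamma_k)\bigr|.
$$
The infimum is over all ways, possibly randomized, of selecting different columns $\xi_1,\dots,\xi_L$ of $\Xi$ after padding it with zero columns. Also put $\bar\pi_L=n^{-1}\sum_i\sum_{k>L}\Gamma_{ik}$ and
$$
\mathcal R_\Gamma(\mathcal C)=1-\sup\ n^{-1}\sum_k\sum_{i\in I_k}\Gamma_{ik},
$$
where the $I_k$ range over different blocks of $\mathcal C$ or empty sets.

**Lemma 5.1 (What the discrepancy controls).** *For any random partition $\rho$,*
$$
\max_{\mathcal C}\mathbb E_*|d(\mathcal C,\rho)-\mathcal R_\Gamma(\mathcal C)|\le2\delta_L+2\bar\pi_L.
$$
*For an optimal selection and any labels $k_1,\dots,k_m\le L$,*
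$$
n^{-m}\sum_{i_1,\dots,i_m}\Bigl(\mathbb E_*\prod_{j=1}^m\xi_{k_j}(i_j)-\prod_{j=1}^m\Gamma_{i_jk_j}\Bigr)^2\le4m\delta_L.
$$

Thus small discrepancies fix the loss of every candidate partition and the joint law of the labels of almost every $m$-tuple.

We say that the PSM *determines the clustering* within a class of allocations if every sequence in that class with $\|S(\Xi_n)-S\|_F=o_P(n)$ satisfies $\delta_L(\Xi_n)=o_P(1)$ for each finite $L\le K$.

### 5.2 Assumptions

**(C1) Pairwise consistency.** $\|S-\Gamma\Gamma^\top\|_F=o_P(n)$.

**(C2) Polynomial contraction.** Here $K<\infty$. The posterior draws a parameter $\theta$ and then draws labels independently with probabilities $\gamma_k^\theta(W_i)$, $k\le K$. For some $\alpha\in(0,1/2]$, with probability tending to one, it gives mass at least $1-n^{-\alpha}$ to parameters that satisfy, after relabelling,
$$
\max_{i,k}\bigl|\log\gamma^\theta_k(W_i)-\log\gamma_k(W_i)\bigr|\le n^{-\alpha}.
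$$

Assumption (C2) implies (C1). Neither involves a separation margin.

**Proposition 5.2 (Validity of the assumptions).**

*(a) Suppose the unlabelled mixture ranges over a standard Borel space and is determined by the law of $W$. For any prior and prior-almost every true mixture, (C1) holds and the posterior is dust-free.*

*(b) In (M1) or (M2), suppose the true mixture is identifiable up to labels. Suppose the prior has compact support in the open parameter domain and a density bounded below near the truth. Then (C2) holds.*

In (b), the coefficient matrices may be parameterized by low-rank factors. This covers compact restrictions of the priors in [12].

### 5.3 A necessary and sufficient condition, and the sharp rate

**Theorem 5.3 (Dichotomy).** *Consider (M1) or (M2) with $K\ge2$, and assume (C2). The following are equivalent.*

1. *The ratio $f_l/f_k$ is essentially unbounded for every ordered pair $k\ne l$.*
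2. *The PSM determines the clustering among all random partitions.*
3. *$\mathcal A_n\to0$ in probability.*

*If they fail, there is $c>0$ such that, with probability tending to one, some law with similarity matrix exactly $S$ merges two components with probability at least $c$ and witnesses $\mathcal A_n\ge c$. The implications $1\Rightarrow2\Rightarrow3$ need only (C1).*

In (M1), the ratio $f_l/f_k$ is unbounded exactly when
$$
\eta_{lj}\not\equiv\eta_{kj}\ \text{for some }j\in\mathcal J_G,
\quad\text{or}\quad
\eta_{lj}(x)>\eta_{kj}(x)\ \text{for some }j\in\mathcal J_{NB},\ x\in\mathcal X.
\tag{5.1}
$$
For univariate normal mixtures, the theorem says that the PSM determines the posterior if and only if all variances are equal.

To state the rate in (M1), define
$$
\Delta_{kl}(x)^2=\sum_{j\in\mathcal J_G}\frac{\{\eta_{kj}(x)-\eta_{lj}(x)\}^2}{\sigma_j^2},
\qquad
D=\min_{k\ne l}\max_{x\in\mathcal X}\Delta_{kl}(x).
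$$

**Theorem 5.4 (Sharp rate).** *Consider (M1) with $K\ge2$ and $D>0$, and assume (C2). The following bounds hold with probability tending to one, for constants $c,C>0$.*

*(a) For every fixed $D'\in(0,D)$,*
$$
\mathcal A_n+\sup_{Q:\,S(Q)=S}\delta_K(Q)\le C\exp\{-D'\sqrt{2\log n}\}.
$$
*One may take $D'=D$ if, for each pair, $\Delta_{kl}(x)\ge D$ at some $x$ where all $K$ Gaussian mean vectors are distinct.*

*(b) Suppose some ordered pair $(k,l)$ attaining $D$ has $\eta_{lj}\le\eta_{kj}$ on $\mathcal X$ for all $j\in\mathcal J_{NB}$. This is automatic without count responses. Then*
$$
\mathcal A_n\ge c\exp\{-D\sqrt{2\log n}\}.
$$

In particular, for a Gaussian location mixture with minimum standardized separation $D$, the bounds match up to constants for every $K$ and every arrangement of the means.

### 5.4 Infinite mixtures

With infinitely many components, the means may be dense and no component need dominate in any tail.

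**Theorem 5.5 (Countable mixtures).** *Under (M3) and (C1), the PSM determines the clustering among dust-free random partitions and among all soft clusterings. The dust-free restriction cannot be removed in general when $K=\infty$.*

By Proposition 5.2(a), this applies to Gaussian location mixtures with fixed covariance under any prior on discrete mixing measures, for prior-almost every truth. Dirichlet and Pitman–Yor processes are included.

### 5.5 Optimality of PSM eigenspace plus rotation

Let $\rho_0$ be the true partition and $e^*=1-\mathbb E\max_k\gamma_k(W)$ the Bayes error.

**Theorem 5.6 (Bayes error without separation).** *Assume (C1). Consider (M2), (M3), or (M1) with every two components differing in some Gaussian or count predictor. Then the PSM determines the clustering among soft clusterings. Algorithm 1 when $K<\infty$, and its least-squares version for any $K$, return a partition satisfying*
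$$
d(\widehat{\mathcal C}_n,\rho_0)\to e^*\quad\text{in probability}.
$$
*Every estimator, even one given the true parameters, has error at least $e^*-o_P(1)$.*

**Remark 5.7 (The three response types).** Gaussian differences determine the clustering among all random partitions. One-sided count differences determine it among soft clusterings, but not among random partitions. If three components differ only in binary responses, even the weaker property fails. Their responsibility ratios are bounded, so a small fixed rotation of their columns about $(1,1,1)$ gives a different soft clustering with the same Gram matrix.

## 6 Illustration with a Negative Binomial Response

Take one count response with size $r=1$, weights $(2/3,1/3)$, and $(p_1,p_2)=(4/5,1/3)$. Assume (C2). Then $\gamma_1/\gamma_2=\frac35(\frac{12}5)^y$, and the Bayes classifier gives the partition $\mathcal C^*$ that separates zeros from positive counts.

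Construct $Q$ by drawing $\theta$ from the posterior. If $\theta$ satisfies the bound in (C2), put all units in one block with probability $1/4$. With probability $3/4$, allocate them independently to three blocks with probabilities
$$
\bigl(\gamma_1^\theta-\tfrac13\gamma_2^\theta,\ \tfrac23\gamma_2^\theta,\ \tfrac23\gamma_2^\theta\bigr).
$$
For other $\theta$, use the original allocation. Lemma A.5 gives $S(Q)=S$ exactly.

In the three-block case, the limiting masses on zeros and positive counts are $(8,67)/135$, $(20,10)/135$ and $(20,10)/135$. The limiting risks are therefore as follows.

| Candidate partition | Posterior | Law $Q$ |
|---|---|---|
| Zeros versus positive counts | $11/45$ | $16/45$ |
| One block | $15/45$ | $15/45$ |

Since $|\gamma_1-\gamma_2|>1/6$ everywhere, Lemma 5.1 shows that a partition with posterior excess risk $t$ lies within $6t+o_P(1)$ of $\mathcal C^*$. Its excess risk under $Q$ is then at least $1/45-6t-o_P(1)$. Hence no rule that sees only the PSM is asymptotically optimal for both laws.

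## 7 Discussion and Conclusion

For the finite mixtures considered here, pairwise co-clustering probabilities determine the posterior precisely when no component dominates another. With Gaussian responses, the rate is set by the most extreme observations. When a component is dominated, the PSM cannot distinguish overlap from uncertainty about the number of clusters.

The results have three limitations. First, dimensions and true parameters are fixed, and (C2) is verified only for compactly supported priors. Second, closeness is in the sense of Lemma 5.1, which is weaker than total variation. Third, the sharp rate concerns the whole risk function. We do not determine the sharp excess risk of a point estimate, or the rate when crossing count predictors distinguish the closest pairs.

## Appendix A: Proofs for Section 5

Constants $c,C$ may depend on the true mixture but not on $n$ or $Q$. We write $e_k$ for the standard basis vectors.

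### A.1 Step 0: Consequences of a small discrepancy

*Proof of Lemma 5.1.* The unselected blocks have expected total mass at most $\bar\pi_L+\delta_L$, by taking $g=\mathbf 1$. The components $k>L$ have mass $\bar\pi_L$. After discarding both, the two optimal matching values differ by at most
$$
\sum_{k\le L}\max_{I\in\mathcal C}|n^{-1}\mathbf 1_I^\top(\xi_k-\Gamma_k)|.
$$
For independent random signs $s_I$, Jensen's inequality gives $\max_I|x_I|\le\mathbb E_s|\sum_Is_Ix_I|$. Taking $g=\sum_Is_I\mathbf 1_I$ bounds the expectation of the display by $\delta_L$. This proves the first claim.

For the second, let $\xi'$ be an independent copy and put $\langle u,v\rangle=u^\top v/n$. The left side equals
$$
\mathbb E_*\prod_j\langle\xi_{k_j},\xi'_{k_j}\rangle
-2\mathbb E_*\prod_j\langle\xi_{k_j},\Gamma_{k_j}\rangle
+\prod_j\langle\Gamma_{k_j},\Gamma_{k_j}\rangle.
$$
All factors lie in $[0,1]$. Those in the first two products differ in $L^1$ from the corresponding factors in the third by at most $2\delta_L$ and $\delta_L$, respectively. ∎

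### A.2 Step 1: Reduction to limiting frames

Let $\mu$ be the law of $\gamma(W)$ on the compact space $[0,1]^K$, and regard $\gamma_k$ as a coordinate function. A *frame* is a random sequence of nonnegative functions $(\varphi_a)_{a\ge1}$ with $\sum_a\varphi_a\le1$ and
$$
\mathbb E\sum_a\Bigl(\int g\varphi_a\,d\mu\Bigr)^2=\sum_k\Bigl(\int g\gamma_k\,d\mu\Bigr)^2
\tag{A.1}
$$
for all bounded measurable $g$. It is *proper* if $\sum_a\varphi_a=1$. It is *trivial* if, almost surely, its nonzero members are the $\gamma_k$, each occurring once.

In this step we assume the following independence property, which is verified in each application:
$$
\sum_k\pi_k|u_k|<\infty\ \text{ and }\ \sum_ku_k\gamma_k=0\ \ \mu\text{-a.e.}\quad\Longrightarrow\quad u=0.
\tag{A.2}
$$

**Lemma A.1 (Transfer).** *Assume (C1). If all frames are trivial, the PSM determines the clustering among random partitions. Triviality of proper frames suffices for dust-free partitions. Triviality of nonrandom frames suffices for soft clusterings.*

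*Proof.* Let $\|S(\Xi_n)-\Gamma\Gamma^\top\|_F=o_P(n)$. For soft clusterings, first pass to a subsequence along which this holds almost surely, and fix the data.

Order the columns by decreasing mass and set $\nu_{na}=n^{-1}\sum_i(\Xi_n)_{ia}\delta_{\gamma(W_i)}$. By compactness, every subsequence has a further subsequence along which $(\nu_{na})_a$ converges in law. The limit satisfies $\sum_a\nu_a\le\mu$, so $\nu_a=\varphi_a\mu$.

For continuous $g$, with vector of sample values $\mathbf g$,
$$
\mathbb E\sum_a\Bigl(\int g\,d\nu_{na}\Bigr)^2
=n^{-2}\,\mathbb E\,\mathbf g^\top S(\Xi_n)\mathbf g
\longrightarrow\sum_k\Bigl(\int g\gamma_k\,d\mu\Bigr)^2.
$$
The $a$th measure has mass at most $1/a$, so the left side also passes to the limit. This gives (A.1) for continuous $g$. Both sides are continuous in $L^1(\mu)$, so (A.1) holds in general. The frame is proper in the dust-free case and nonrandom in the soft case. By hypothesis it is trivial.

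The measures $\gamma_k\mu$ are distinct. We can therefore select different columns $\xi_k$, $k\le L$, whose measures converge to $\gamma_k\mu$ in probability. In particular,
$$
\mathbb E_*|n^{-1}\Gamma_l^\top(\xi_k-\Gamma_k)|=o_P(1)\quad\text{for each }l.
$$

Fix a finite $L'$ with $L\le L'\le K$. Write $g\in[-1,1]^n$ as its projection on $\Gamma_1,\dots,\Gamma_{L'}$ plus a residual $h$. By (A.2), the normalized Gram matrix of these columns has an invertible limit. The projection coefficients are thus bounded uniformly in $g$, and the projection contributes $o_P(1)$ to $\delta_L$. For $k\le L$, the residual satisfies $h^\top\Gamma_k=0$, $\|h\|_2^2\le n$, and
$$
n^{-2}\mathbb E_*(h^\top\xi_k)^2\le n^{-2}h^\top S(\Xi_n)h\le\bar\pi_{L'}+o_P(1),
$$
uniformly in $g$. Let $n\to\infty$ and then $L'\uparrow K$. ∎

**Lemma A.2 (Coefficients).** *Every frame has a representation $\varphi_a=\sum_kv_{ak}\gamma_k$, where $\sum_k\pi_k|v_{ak}|<\infty$ almost surely and*
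$$
\mathbb E\sum_av_{ak}v_{al}=\mathbf 1\{k=l\}.
\tag{A.3}
$$

*Proof.* By (A.1), the map $(\int g\gamma_k\,d\mu)_k\mapsto(\int g\varphi_a\,d\mu)_a$ is a linear isometry from a subspace of $\ell^2$ into $L^2(\Omega\times\mathbb N)$. By (A.2), this subspace is dense. Extend the isometry and let $v_{\cdot k}$ be the image of $e_k$. This gives (A.3), and hence $\mathbb E\sum_k\pi_k|v_{ak}|\le1$. For each $g$, we have $\int g\varphi_a\,d\mu=\sum_kv_{ak}\int g\gamma_k\,d\mu$ almost surely. Apply this to a countable determining family of functions. ∎

### A.3 Step 2: Tail orders force triviality

Let $K<\infty$. A total order $\succ$ on the labels is a *tail order* if there are points $p^{(t)}\in\operatorname{supp}\mu$, with positive coordinates, such that $p_l^{(t)}/p_k^{(t)}\to\infty$ whenever $l\succ k$.

Call $v\in\mathbb R^K$ *admissible* if $v^\top\gamma\ge0$ on $\operatorname{supp}\mu$. Along any tail order, the highest nonzero coordinate of an admissible vector is positive. Applying this to $v$ and $-v$ shows that the existence of a tail order implies (A.2).

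**Lemma A.3 (Peeling).** *If a tail order exists, every nonrandom frame is trivial. If for every $k\ne l$ some tail order has $l\succ k$, every frame is trivial.*

*Proof.* Equivalence of norms gives $\sum_a\|v_a\|<\infty$. Put $v_0=\mathbf 1-\sum_{a\ge1}v_a$. All the vectors $v_a$, $a\ge0$, are admissible. Label the components so that $1\succ\dots\succ K$ is a tail order.

Suppose inductively that, for each $j<k$, one vector with $a\ge1$ equals $e_j$ and all the others have zero $j$th coordinate. Admissibility then gives $v_{ak}\ge0$ for all $a\ge0$. These numbers sum to one, while $\mathbb E\sum_{a\ge1}v_{ak}^2=1$. Hence, almost surely, one vector with $a\ge1$ has $k$th coordinate one and all the others have $k$th coordinate zero.

Call this vector $u$. By (A.3), $\mathbb Eu_l=0$ for $l>k$. For a nonrandom frame this already gives $u=e_k$.

In general, suppose that $J=\{l>k:\mathbb P(u_l\ne0)>0\}$ is nonempty. Choose a tail order that places some member of $J$ above $k$, and let $m$ be the highest member of $J$ in that order. The vector $u$ is supported on $J\cup\{k\}$, so $u_m\ge0$ almost surely. Its mean is zero, which contradicts $m\in J$. Thus $u=e_k$, and the induction continues. ∎

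**Lemma A.4 (Existence of tail orders).** *Consider (M2), or (M1) with every two components differing in some Gaussian or count predictor. A tail order exists. If $f_l/f_k$ is unbounded, one exists with $l\succ k$.*

*Proof.* In (M1), let $\vartheta_k(x)$ collect $\eta_{kj}(x)/\sigma_j^2$ for Gaussian responses and $\eta_{kj}(x)$ for counts. Let $\tilde y$ be the corresponding responses. Then, uniformly in $(x,y)$,
$$
\log(f_l/f_k)=\{\vartheta_l(x)-\vartheta_k(x)\}^\top\tilde y+O(1).
\tag{A.4}
$$
This proves (5.1).

If (5.1) holds, choose $x$ witnessing it at which all the $\vartheta_m(x)$ are distinct. This excludes only finitely many hyperplanes. The directions $u$ with positive count coordinates and $\{\vartheta_l(x)-\vartheta_k(x)\}^\top u>0$ form a nonempty open cone. Choose an integer point in this cone for which the $\vartheta_m(x)^\top u$ are distinct. The responses $\tilde y=tu$, $t\in\mathbb N$, with binary coordinates zero, give the required order.

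In (M2), write $\log(f_l/f_k)=y^\top Hy+b^\top y+\text{const}$. If this is unbounded above, some $u$ satisfies either $u^\top Hu>0$, or $Hu=0$ and $b^\top u>0$. In both cases the log ratio tends to $+\infty$ along $y=t^2u+tz$ for all small $z$. For generic $z$, every pairwise log ratio takes different values at $t=0$ and $t=1$. Each is then a nonconstant polynomial in $t$, which gives a tail order.

In both models, at least one ordered ratio is unbounded when $K\ge2$. This proves existence. ∎

### A.4 Step 3: Merging and splitting without changing the PSM

**Lemma A.5 (Merge–split identity).** *Let $P$ be a soft clustering with $P_k\ge\epsilon P_l$ entrywise, where $0<\epsilon\le1/3$. Let $b_1,b_2$ be the roots of $b^2-(1+\epsilon)b+\epsilon(1+\epsilon)=0$. Replace the columns $P_k,P_l$ by*
$$
P_k+P_l\ \text{ with probability }\frac{\epsilon}{1+\epsilon},
\qquad
(P_k-\epsilon P_l,\ b_1P_l,\ b_2P_l)\ \text{ otherwise}.
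$$
*Drawing labels independently from the resulting rows gives the same similarity matrix as drawing them from $P$.*

*Proof.* The roots are real and at least $\epsilon$. They satisfy $b_1+b_2=1+\epsilon$ and $b_1^2+b_2^2=1-\epsilon^2$. The rows therefore remain probability vectors. In the expected Gram matrix, $P_kP_k^\top$ and $P_lP_l^\top$ each have coefficient one, and the cross terms cancel. This matches the off-diagonal similarities. The diagonal entries of both similarity matrices equal one. ∎

**Lemma A.6 (Lower bound).** *Assume (C2) and put $\pi_{\min}=\min_k\pi_k$. Let $\epsilon_n\le\pi_{\min}/4$ and $\epsilon_n=n^{-o(1)}$. If $\min_i\Gamma_{ik}/\Gamma_{il}\ge2\epsilon_n$ with probability tending to one, for some $k\ne l$, then $\mathcal A_n\ge c\epsilon_n$ with probability tending to one.*

*Proof.* Draw $\theta$ from the posterior. If it satisfies the bound in (C2), apply Lemma A.5 to its responsibilities with $\epsilon=\epsilon_n$. Otherwise leave them unchanged. The resulting law $Q$ has $S(Q)=S$.

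Let $\mathcal C$ group the indices by their residues modulo $K$. A block drawn with coefficient vector $v$ meets each residue class in a fraction $v^\top\pi/K$ of all units. The conditional expected error in this approximation is $O_P(n^{-\alpha})$, by (C2) and the variance bound for independent sums.

Up to the same error, the matched fraction is $1/K$ under the posterior and after a merge. After a split there are $K+1$ blocks, each with $v^\top\pi\ge\epsilon_n\pi_{\min}$, and one is unmatched. A split has conditional probability at least $3/4$. Hence
$$
\mathcal R_Q(\mathcal C)-\mathcal R_\Pi(\mathcal C)\ge\frac{3\pi_{\min}}{4K}\,\epsilon_n-O_P(n^{-\alpha}).\qquad∎
$$

### A.5 Proof of Theorem 5.3: the dichotomy

Under statement 1, Lemma A.4 supplies all the tail orders required by Lemma A.3. Lemma A.1 then gives statement 2. Applying Lemma 5.1 to the posterior and to a law nearly attaining $\mathcal A_n$ gives statement 3.

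If statement 1 fails, some ratio $\gamma_k/\gamma_l$ is bounded below. Lemma A.6 with constant $\epsilon_n$ contradicts statement 3, and its construction supplies the asserted law. ∎

### A.6 Proof of Theorem 5.4: the sharp rate

**Lower bound.** For the pair in (b), the count terms in (A.4) are nonpositive. Hence
$$
\log(\Gamma_{il}/\Gamma_{ik})\le C+\Delta_{kl}(X_i)G_i
$$
for standard normal variables $G_i$. With probability tending to one, $\max_iG_i\le\sqrt{2\log n}$. Apply Lemma A.6 with $\epsilon_n=c\exp\{-D\sqrt{2\log n}\}$.

**Preliminaries for the upper bound.** Put $\varepsilon_n=\exp\{-D'\sqrt{2\log n}\}$. All data events below have probability tending to one and do not depend on $Q$.

By (C2), the off-diagonal entries of $S-\Gamma\Gamma^\top$ are $O(n^{-\alpha})$. Its diagonal entries lie in $[0,1]$. By Lemma A.4 and (A.2), the matrix $H=\Gamma(\Gamma^\top\Gamma)^{-1}$ has entries $O(1/n)$.

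For $B\subseteq\{1,\dots,n\}$, define $v_B=H^\top\mathbf 1_B$. Then $\|v_B\|_1\le C_0|B|/n$, and these vectors sum to $\mathbf 1$ over any partition. For $\|g\|_1\le1$, write
$$
\mathbf 1_B^\top g=v_B^\top\Gamma^\top g+\operatorname{res}_B(g),
\qquad
\operatorname{res}_B(g)=\mathbf 1_B^\top h,\quad h=g-H\Gamma^\top g.
$$
Here $\Gamma^\top h=0$, $\|h\|_1\le C$ and $\|h\|_2\le\|g\|_2$. Since $\mathbf 1$ lies in the column space of $\Gamma$, the residuals sum to zero over any partition, and $v_B^\top\Gamma^\top\mathbf 1=|B|$.

Let $S(Q)=S$. Summing over the blocks of a draw from $Q$ gives
$$
\mathbb E_*\sum_B\operatorname{res}_B(g)^2=h^\top Sh\le Cn^{-\alpha}+\|g\|_2^2,
\qquad
\mathbb E_*\sum_Bv_{Bk}^2=1+O(n^{-\alpha}).
\tag{A.5}
$$

We first show that blocks rarely mix components, and then that each component occupies essentially one block.

**Lemma A.7 (Reflection).** *The quantity $\Lambda=\sum_B\sum_{k\ne l}|v_{Bk}v_{Bl}|$ satisfies $\mathbb E_*\Lambda\le C\varepsilon_n$.*

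*Proof.* Standardize the Gaussian responses and fix $k\ne l$. Choose $x^*$ with $\Delta_{kl}(x^*)\ge D'$ at which the Gaussian mean vectors $\zeta_1,\dots,\zeta_K$ are distinct. Such a point exists by continuity when $D'<D$, and by hypothesis when $D'=D$. Let $u$ be the unit vector along $\zeta_k-\zeta_l$, and fix $z$ such that the numbers $\zeta_m^\top z$ are distinct.

Put $T=\sqrt{2\log n}-M$, with a constant $M$ chosen below. For $j=0,\dots,K-1$, let $w_j^\pm$ have predictor $x^*$, Gaussian response $\pm Tu+jz$, and all other responses zero. For fixed $c_m>0$ and normalizers $N_j^\pm$,
$$
\gamma_m(w_j^\pm)=c_m\exp\{\zeta_m^\top(\pm Tu+jz)\}/N_j^\pm.
\tag{A.6}
$$
The ratios $N_j^\pm/N_0^\pm$ are bounded above and away from zero.

Consider the neighbourhood of $w_j^\pm$ in which the predictor and Gaussian response move by at most $T^{-2}$. On it, each $\log\gamma_m$ varies by $O(1/T)$. Its probability is at least $\exp(-T^2/2-C_1T)$, with $C_1$ independent of $M$. For $M>C_1$, it contains at least $\frac12e^{(M-C_1)T}$ observations with probability tending to one. Let $g_j^\pm$ be the uniform probability vector on them.

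The matrix with $(j,m)$ entry $(\Gamma^\top g_j^\pm)_m/\gamma_m(w_0^\pm)$ equals the Vandermonde matrix $(e^{j\zeta_m^\top z})$, up to bounded row scalings and an $o(1)$ error. Its inverse is therefore bounded. Since $\mathbf 1_B^\top g_j^\pm\ge0$,
$$
|v_{Bm}|\,\gamma_m(w_0^\pm)
\le C\sum_j\bigl\{\mathbf 1_B^\top g_j^\pm+|\operatorname{res}_B(g_j^\pm)|\bigr\}.
$$
Multiply the inequalities for $(k,+)$ and $(l,-)$, sum over $B$, and take expectations. Put $\beta=e^{-(M-C_1)T/2}$. Cauchy–Schwarz, (A.5), and $\sum_B(\mathbf 1_B^\top g_j^\pm)^2\le1$ give
$$
\begin{aligned}
\gamma_k(w_0^+)\gamma_l(w_0^-)\,\mathbb E_*\sum_B|v_{Bk}v_{Bl}|
&\le C\sum_{j,j'}(g_j^+)^\top Sg_{j'}^-+C\beta\\
&\le C\gamma(w_0^+)^\top\gamma(w_0^-)+C\beta.
\end{aligned}
$$
In the last inner product, the exponentials in (A.6) cancel. Thus
$$
\frac{\gamma(w_0^+)^\top\gamma(w_0^-)}{\gamma_k(w_0^+)\gamma_l(w_0^-)}
=\frac{\sum_mc_m^2}{c_kc_l}\,e^{-T\Delta_{kl}(x^*)}.
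$$
The denominator on the left is at least $e^{-C_2T}$, with $C_2$ independent of $M$. Taking $M=C_1+2C_2+2D'$ gives the bound $Ce^{-D'T}\le C'\varepsilon_n$. ∎

**Choice of test vectors.** Label the components so that $1\succ\dots\succ K$ is a tail order. Choose points $p^K,p^{K-1},\dots,p^1$, in that order, from its defining sequence. Define $A_{kl}=2p_l^k/p_k^k$ for $l\ne k$, and $A_{kk}=0$.

A simple cycle leaves its smallest index $k$ through an entry $A_{kl}$ with $l>k$. This entry can be made arbitrarily small after the other entries of the cycle have been fixed. Hence all simple-cycle products can be made arbitrarily small. So can the nonleading coefficients of the characteristic polynomial, and therefore the spectral radius.

Put $C_3=C_0+3$. Fix the points, and then $\tau>0$, so that
$$
A'=C_3A+C_0\tau\mathbf 1\mathbf 1^\top
$$
has spectral radius below one. Let $g_k$ be uniform on the units satisfying $\Gamma_{ik}\ge p_k^k/2$ and $\Gamma_{il}\le A_{kl}\Gamma_{ik}$ for all $l\ne k$. There are at least $cn$ such units, because $p^k\in\operatorname{supp}\mu$.

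**One block per component.** Call $B$ large if $\|v_B\|_\infty\ge\tau$. There are at most $C_0/\tau$ large blocks. Give each a type $k$ maximizing $|v_{Bk}|$, and put $t_B=\max(v_{Bk},0)$. Then
$$
\sum_{B\text{ large}}\|v_B-t_Be_{\operatorname{type}(B)}\|_1\le C\Lambda.
\tag{A.7}
$$
Indeed, the other coordinates contribute at most $\Lambda/\tau$. A negative main coordinate is bounded by a constant times the others, because $v_B^\top\Gamma^\top\mathbf 1\ge0$.

Let $s_k$ and $t_k$ be the sum and maximum of $t_B$ over large blocks of type $k$. Let $B^{(k)}$ attain the maximum. If there is no such block, use zero and the empty set. Put $\omega_k=\max(|1-t_k|,|1-s_k|)$. Since $0\le t_k\le s_k\le C_0$, considering $s_k\le1$ and $s_k>1$ separately gives
$$
\omega_k\le1-t_ks_k+C_3(s_k-1)_+.
\tag{A.8}
$$

Let $U$ be the union of the blocks that are not large. By (A.7), $\|v_U-(\mathbf 1-s)\|_1\le C\Lambda$. Also $|U|/n\le\|v_U\|_1$, and the blocks in $U$ contribute at most $\tau C_0|U|/n$ to $\sum_Bv_{Bk}^2$. Consequently,
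$$
\sum_Bv_{Bk}^2\le t_ks_k+C_0\tau\sum_l\omega_l+C\Lambda.
\tag{A.9}
$$
Finally, $0\le\mathbf 1_U^\top g_k=v_U^\top\Gamma^\top g_k+\operatorname{res}_U(g_k)$ implies
$$
(s_k-1)_+\le\sum_lA_{kl}\omega_l+C\Lambda+C|\operatorname{res}_U(g_k)|.
\tag{A.10}
$$
The residual of $U$ is minus the sum of the residuals of the large blocks. By (A.5), its expected absolute value is $O(n^{-\alpha/2})$.

Combining (A.8)–(A.10), and using (A.5) and Lemma A.7, gives the entrywise inequality
$$
\mathbb E_*\omega\le A'\,\mathbb E_*\omega+C\varepsilon_n\mathbf 1.
$$
The matrix $(I-A')^{-1}$ is nonnegative, so $\mathbb E_*\omega_k\le C\varepsilon_n$. By (A.7), $\mathbb E_*\|v_{B^{(k)}}-e_k\|_1\le C\varepsilon_n$. For $g\in[-1,1]^n$,
$$
n^{-1}g^\top(\mathbf 1_{B^{(k)}}-\Gamma_k)
=(v_{B^{(k)}}-e_k)^\top\Gamma^\top g/n+\operatorname{res}_{B^{(k)}}(g/n).
$$
Hence $\delta_K(Q)\le C\varepsilon_n$, uniformly in $Q$. Lemma 5.1 gives the bound on $\mathcal A_n$. ∎

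### A.7 Proof of Theorem 5.5: countable mixtures

The following lemma is the classical core of Hardy's theorem [10].

**Lemma A.8.** *An entire function $G$ with $|G(z)|\le e^{(\operatorname{Re}z)^2}$ on $\mathbb C$ and $|G|\le1$ on $\mathbb R$ is constant.*

*Proof.* Fix $\kappa>0$ and $\beta\in(0,\pi/2)$ with $2\kappa\tan\beta\ge1$. The function $G(z)e^{i\kappa z^2}$ has order at most two. Its modulus is at most one on both edges of the sector $0\le\arg z\le\beta$, and hence inside it, by the Phragmén–Lindelöf principle. Let $\beta\uparrow\pi/2$ and then $\kappa\downarrow0$. The other quadrants are symmetric, so Liouville's theorem applies. ∎

At any $x$ where the means are distinct, some linear functional of the Gaussian subvector has variance one and distinct means $m_k$. Passing to this functional turns a relation $\sum_ku_k\gamma_k=0$ into $\sum_ku_k\pi_k\mathcal N(m_k,1)=0$. Taking Fourier transforms proves (A.2).

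Take a frame with the coefficients of Lemma A.2. By Fubini's theorem, we can fix such an $x$ so that, almost surely, every measure $\sum_kv_{ak}\pi_k\mathcal N(m_k,1)$ is nonnegative. Thus the entire functions
$$
F_a(z)=\sum_kv_{ak}\pi_k\exp(m_kz-m_k^2/2)
$$
are nonnegative on $\mathbb R$. Each exponential has modulus at most $e^{(\operatorname{Re}z)^2/2}$. Therefore $F_a$ has order at most two, and (A.3) gives $\mathbb E|F_a(z)|^2\le e^{(\operatorname{Re}z)^2}$. It also gives
$$
\mathbb E\sum_aF_a(t)F_a(-t)=\sum_k\pi_k^2e^{-m_k^2}\le1\qquad(t\in\mathbb R).
$$

Every summand is nonnegative. For any event $E$, Lemma A.8 therefore applies to $G(z)=\mathbb E\{\mathbf 1_EF_a(z)F_a(-z)\}$. Since $E$ is arbitrary,
$$
F_a(z)F_a(-z)=F_a(0)^2
$$
almost surely, first for rational $z$ and then for all complex $z$.

If $F_a(0)=0$, then $F_a\equiv0$. Otherwise $F_a$ has no zeros, so by Hadamard's factorization it is the exponential of a polynomial of degree at most two. The last identity removes the quadratic term. Hence $\sum_kv_{ak}\pi_k\mathcal N(m_k,1)$ is a multiple of one normal law with unit variance. Taking Fourier transforms shows that $v_a$ has at most one nonzero coordinate, which is positive.

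Put $s_k=\sum_av_{ak}$, so that $\sum_k\pi_ks_k\le1$. For a proper frame, (A.2) gives $s_k=1$ for all $k$. For a nonrandom frame, (A.3) gives $s_k\ge1$, and again all $s_k=1$. In both cases $\sum_av_{ak}^2$ is at most one and has mean one. The frame is therefore trivial, and Lemma A.1 applies.

It remains to show that the dust-free restriction is needed. Take unit-variance normal components with means $k/m$ and weights proportional to $e^{-|k|/m}$, for $k\in\mathbb Z$. The sum
$$
\sum_{j\in\mathbb Z}e^{-|t+j|}e^{-(y-t-j)^2/2}
$$
lies between two positive absolute multiples of $e^{-|y|}$, uniformly in $t$. Each residue class modulo $m$ thus has total responsibility at most $C/m$. Fix an integer $m\ge\max(2,C^2)$ and choose a residue class uniformly. Allocate units independently to its members with probabilities $\sqrt m\,\gamma_k(W_i)$, and make the remaining units singletons. The off-diagonal similarities equal those of $\Gamma\Gamma^\top$. Yet with probability $1-1/m$ no block approximates a given component, so $\delta_1\not\to0$. ∎

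### A.8 Proof of Theorem 5.6: the Bayes error

The first assertion follows from Lemmas A.1, A.3 and A.4, and Theorem 5.5.

For Algorithm 1, pad $\Gamma$ to $\bar K$ columns. Since $VV^\top$ is a best approximation to $S$ of rank at most $\bar K$, (C1) gives $\|VV^\top-\Gamma\Gamma^\top\|_F=o_P(n)$. The Procrustes formula and the Powers–Størmer inequality give
$$
\min_O\|VO-\Gamma\|_F^2
\le\|(VV^\top)^{1/2}-(\Gamma\Gamma^\top)^{1/2}\|_F^2
\le\sqrt{2\bar K}\,\|VV^\top-\Gamma\Gamma^\top\|_F.
$$
As $\|V\|_F^2\le n$, the smallest projection error on the net is $o_P(\sqrt n)$. Hence $\|\widehat\Gamma\widehat\Gamma^\top-S\|_F=o_P(n)$. The least-squares version satisfies the same bound, by comparison with $\Gamma$ after merging its columns from the $n$th onward.

Thus $\delta_L(\widehat\Gamma)=o_P(1)$. After relabelling and padding with zeros, the average $\ell^1$ distance between the rows of $\widehat\Gamma$ and $\Gamma$ is at most $2L\delta_L+2\bar\pi_L$. Choosing a largest entry in a row of $\widehat\Gamma$ loses at most that row's $\ell^1$ error. Letting $n\to\infty$ and then $L\uparrow K$ gives $\mathcal R_\Gamma(\widehat{\mathcal C}_n)\le e^*+o_P(1)$. Conversely, every partition satisfies
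$$
\mathcal R_\Gamma(\mathcal C)\ge1-n^{-1}\sum_i\max_k\Gamma_{ik}=e^*+o_P(1).
$$
Given the data, the true labels are independent with probabilities $\Gamma$, so $\delta_L(\rho_0)\le L/\sqrt n$. Lemma 5.1 now yields both conclusions. ∎

### A.9 Proof of Proposition 5.2: the assumptions

(a) Under the joint law of parameter and data, an identifiable parameter in a standard Borel space is almost surely a measurable function of $(W_i)_{i\ge1}$. This is the basis of Doob's theorem [5; 9, Section 6.2]. Order the components by decreasing weight. Martingale convergence gives, almost surely,
$$
S_{12}\to\gamma(W_1)^\top\gamma(W_2),
\qquad
\Pi(Z_1>m\mid\text{data})\to\sum_{k>m}\gamma_k(W_1).
$$
By Fubini's theorem, these limits hold under prior-almost every truth. Exchangeability and bounded convergence give (C1). They also bound the limiting expected fraction outside the $m$ largest blocks by $\sum_{k>m}\pi_k$.

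(b) Let $f_\theta$ be the mixture density. On compact parameter sets, $\log f_\theta$ and $\log\gamma_k^\theta$ are Lipschitz in $\theta$ with constant $C(1+\|y\|^2)$. The average log-likelihood therefore differs from its mean by $O_P(n^{-1/2})$, uniformly in $\theta$ [20, Example 19.7].

Let $\mathrm{KL}(\theta)$ be the divergence from the true law. A ball of radius $n^{-1/2}$ about the truth has prior mass at least $n^{-C}$, and $\mathrm{KL}\le Cn^{-1/2}$ on it. Bayes' formula gives
$$
\Pi(\mathrm{KL}>n^{-1/4}\mid\text{data})\le\exp\{-n^{3/4}+O_P(n^{1/2})\}.
$$

The function $\Psi(\theta)=\mathbb E_X\int(f_\theta-f_{\theta_0})^2$ is real analytic, because its integrand extends locally to complex parameters with an integrable envelope. Bounded densities and Pinsker's inequality give $\Psi\le C\sqrt{\mathrm{KL}}$. The Łojasiewicz inequality [6] states that $\Psi(\theta)\ge c\operatorname{dist}(\theta,\Psi^{-1}(0))^b$ on a compact set, for some $b,c>0$.

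Outside the exceptional set, $\theta$ is therefore within $Cn^{-1/(8b)}$ of a zero of $\Psi$. By identifiability, that zero has the true responsibilities up to labels. The Lipschitz bound and $\max_i\|Y_i\|=O_P(\log n)$ now give (C2). ∎
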